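# Lower Bounds for Rounding MSG in Stochastic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Stochastic Gradient (MSG) solves a convex relaxation of PCA to accuracy $\epsilon$ with $O(k/\epsilon^2)$ samples. We show that if its averaged iterate is rounded to the top $k$ eigenvectors, then, with the same step size and fourth-moment assumption, the dimension-free sample complexity becomes $\Theta(k^3/\epsilon^2+k/\epsilon^4)$. We also prove high-confidence lower bounds for randomized eigenvector selection, and determine up to constants the best guarantee of any data-independent rounding when $\epsilon\le 1/(k+1)$.

## 1 Introduction

Principal Component Analysis (PCA) asks for a $k$-dimensional subspace that retains as much of the variance of a distribution as possible. Arora, Cotter and Srebro (2013) relax the set of subspaces to a convex set of matrices and run projected stochastic gradient ascent on it. After $T$ samples their algorithm, MSG, has expected error $O(\sqrt{k/T})$. This holds in every dimension, without an eigengap, provided that $\mathbb E\|x\|^4\le1$.

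The resulting matrix must still be turned into a subspace. Their analysis samples $k$ of its eigenvectors by the procedure of Warmuth and Kuzmin (2008), which preserves the objective in expectation. Their simulations keep the top $k$ eigenvectors. It is natural to hope that the guarantee extends to this deterministic choice, or that it holds with high probability for the randomized one.

Earlier work supports this hope when there is an eigengap. A nearly optimal matrix is then close to the optimal projection, and so is its top eigenspace (Vu et al., 2013). Later analyses of MSG and its relatives work in that regime (Mianjy and Arora, 2018; Arora and Marinov, 2019; Garber, 2020). The gap-free regret bounds of Nie et al. (2016) keep the randomized rounding. Variants of Oja's method need no rounding, but pay logarithmic factors (Buzaglo et al., 2026). Bertsimas et al. (2022) and Cory-Wright and Pauphilet (2025) analyze greedy and Gaussian rounding for other objectives. We know of no previous lower bound for rounding the output of MSG.

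In this paper we show that neither extension is possible. Let $\eta=\sqrt{k/T}$ be the prescribed step size, and let $T/k$ exceed an absolute constant.

- The top $k$ eigenvectors of the averaged iterate have worst-case expected error $\Theta(\min\{1,k\eta+\sqrt\eta\})$.
- For large $k$ and $T$ up to order $k^3$, there are bounded data on which, with constant probability, these eigenvectors almost entirely miss the *first* principal component.
- For large $k$ and small $\delta$, the Warmuth–Kuzmin rounding can have error $\Omega(\min\{1,\eta/\delta\})$ with probability $\delta$. Markov's inequality is therefore tight.

Leaving the eigenbasis helps: a simple rounding loses only a factor $O(\log(1/\delta))$. For errors below $1/(k+1)$, no data-independent scheme improves on the better of it and top-$k$ rounding by more than a constant.

Our examples have dimension growing with $T$, and some of the constants are very large. Outside the bounded case just mentioned, they use rare samples of large norm, as the fourth-moment assumption permits.

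## 2 Problem Setup

Call a distribution on $\mathbb R^d$, $d>k$, *admissible* if $\mathbb E\|x\|^4\le1$. Its second moment $\Sigma=\mathbb E[xx^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and trace at most one. The relaxation of PCA is

$$
\begin{aligned}
\text{maximize: }&\ \langle\Sigma,M\rangle\\
\text{subject to: }&\ 0\preceq M\preceq I,\quad \operatorname{tr}M=k.
\end{aligned}\tag{2.1}
$$

The *error* of a feasible matrix is $\Delta(M)=\sum_{i\le k}\lambda_i-\langle\Sigma,M\rangle\in[0,1]$. Writing $(\cdot)_+$ for the positive part, the trace constraint gives

$$
\Delta(M)=\langle(\Sigma-\lambda_kI)_+,\,I-M\rangle+\langle(\lambda_kI-\Sigma)_+,\,M\rangle. \tag{2.2}
$$

MSG forms $Y_t=M_{t-1}+\eta x_tx_t^\top$ from an independent sample $x_t$, and takes $M_t$ to be the Frobenius projection of $Y_t$ onto the feasible set. It starts at $0$. Adding a multiple of $I$ does not change the projection, so we may equally start at $M_0=(k/d)I$. A bar denotes an average over $t=1,\dots,T$. The usual SGD analysis, with squared diameter at most $2k$, gives

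$$
\mathbb E\,\Delta(\bar M)\le \frac{k}{\eta T}+\frac\eta2, \tag{2.3}
$$

which is $3\eta/2$ when $\eta=\sqrt{k/T}$.

By Lemma 3.2 of Arora et al. (2013), the projection keeps the eigenvectors of $Y_t$. It replaces each eigenvalue $y$ by $\max(0,\min(1,y-S_t))$, where the *shift* $S_t$ makes the trace equal to $k$. Since $Y_t\succeq M_{t-1}$, we can take $S_t\ge0$.

**Lemma 2.1.** *The removed matrix $D_t=Y_t-M_t$ satisfies*

$$
D_t=\min(Y_t,S_t)+(Y_t-(1+S_t)I)_+\succeq0,
$$

*where the minimum acts on eigenvalues. Moreover,*

$$
kS_t\le\operatorname{tr}D_t=\eta\|x_t\|^2,\qquad 2kS_t\le\|Y_t\|_F^2-\|M_t\|_F^2 .
$$

*Proof.* The formula for $D_t$ holds eigenvalue by eigenvalue. The matrix $M_t$ has at least $k$ positive eigenvalues, and each was lowered by at least $S_t$. Hence $\operatorname{tr}D_t\ge kS_t$ and $\langle D_t,M_t\rangle\ge kS_t$. Expanding $\|M_t+D_t\|_F^2$ gives the last claim. ∎

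Throughout, $c$ and $C$ are positive absolute constants whose values may change. In one-step calculations a prime marks the new value, and $\mathbb E_\circ$ is expectation given the past.

## 3 Top-$k$ and Sign Rounding

A *rounding scheme* maps a feasible matrix to a possibly random rank-$k$ orthogonal projection, without access to the distribution. Let $M=\sum_i\sigma_iv_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$.

### 3.1 Top-$k$ rounding

Define $\operatorname{top}_k(M)=\sum_{i\le k}v_iv_i^\top$, breaking ties arbitrarily.

**Lemma 3.1.** *If $\Delta(M)\le\epsilon$, then $\Delta(\operatorname{top}_k(M))\le(k+5)\epsilon+\sqrt{2\epsilon}$.*

*Proof.* Let $P=\operatorname{top}_k(M)$. Since $\sigma_{k+1}\le k/(k+1)$, we have $I-P\preceq(k+1)(I-M)$. The first term of (2.2) for $P$ is thus at most $(k+1)\epsilon$.

The second term is $\sum_{i\le k}v_i^\top Bv_i$, where $B=(\lambda_kI-\Sigma)_+$. Indices with $\sigma_i\ge1/2$ contribute at most $2\epsilon$. If $j$ indices remain, they contribute at most $\min\{j\lambda_k,\epsilon/\sigma_k\}$.

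The matrix $N=\sum_{i>k}\sigma_iv_iv_i^\top$ has trace $\sum_{i\le k}(1-\sigma_i)\ge j/2$ and operator norm at most $\sigma_k$. Therefore

$$
j\lambda_k/2\le\langle B,N\rangle+\langle\Sigma,N\rangle\le\epsilon+\sigma_k .
$$

Finally, $\min\{2\epsilon+2\sigma_k,\epsilon/\sigma_k\}\le2\epsilon+\sqrt{2\epsilon}$. ∎

### 3.2 Sign rounding

Every vector in $[0,1]^d$ with sum $k$ is the diagonal of a real rank-$k$ orthogonal projection (Horn, 1954). Let $Q$ be such a projection with diagonal $(\sigma_i)$, and let $V$ have columns $v_i$. *Sign rounding* draws a uniform $s\in\{\pm1\}^d$ and returns

$$
P=V\operatorname{diag}(s)\,Q\operatorname{diag}(s)V^\top .
$$

For $k=1$, this is the projection onto $\sum_is_i\sqrt{\sigma_i}\,v_i$. That device is familiar from semidefinite rounding (Nemirovski et al., 1999) and bandit PCA (Kotłowski and Neu, 2019).

**Lemma 3.2.** *Sign rounding satisfies $\mathbb EP=M$. With probability at least $1-\delta$, it has $\Delta(P)\le4\Delta(M)\ln(\sqrt2/\delta)$.*

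*Proof.* Averaging over $s$ deletes the off-diagonal entries of $Q$, so $\mathbb EP=M$. Let $A$ and $B$ be the two positive parts in (2.2), written in the basis $V$. Then

$$
\Delta(P)=s^\top Zs,\qquad Z=A\circ(I-Q)+B\circ Q,
$$

where $\circ$ is the entrywise product. The Schur product theorem gives $Z\succeq0$, and $\operatorname{tr}Z=\Delta(M)$.

If $\Delta(M)=0$, we are done. Otherwise $\Delta(P)/\Delta(M)$ is a convex combination of terms $(v^\top s)^2$ with $\|v\|=1$. For a standard Gaussian $g$,

$$
\mathbb Ee^{(v^\top s)^2/4}=\mathbb Ee^{g\,v^\top s/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .
$$

Jensen's and Markov's inequalities complete the proof. ∎

### 3.3 A lower bound for every scheme

**Theorem 1.** *Let $0<\epsilon\le1/(k+1)$ and $0<\delta\le1/4$. The best error that a rounding scheme can guarantee with probability $1-\delta$, over all dimensions, admissible distributions and matrices with $\Delta(M)\le\epsilon$, is*

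$$
\Theta\big(\min\{\epsilon\ln(1/\delta),\ k\epsilon+\sqrt\epsilon\}\big).
$$

*Proof.* Lemmas 3.1 and 3.2 give the upper bound. For the lower bound, note that any $\Sigma\succeq0$ of trace at most one comes from a distribution on unit vectors and $0$. Put $n=\max\{k+1,\lfloor(2\epsilon)^{-1/2}\rfloor\}$, and let $u$ be a uniform unit vector in $\mathbb R^n$.

- If $n=k+1$, take $M=(k/n)I_n$ and $\Sigma=n\epsilon\,uu^\top$. Write the output as $P=I-ww^\top$.
- Otherwise take $M=I_{k-1}\oplus\frac1nI_n$ and $\Sigma=n\epsilon(I-uu^\top)$, with $u$ in the second block. Here $\operatorname{tr}\Sigma\le2n^2\epsilon\le1$. By counting dimensions, the range of $P$ contains a unit vector $w$ in that block.

In both cases $\Delta(M)=\epsilon$ and $\Delta(P)\ge n\epsilon(u^\top w)^2$, with $w$ independent of $u$.

The variable $(u^\top w)^2$ has the law of $g_1^2/\|g\|^2$ for a standard Gaussian $g\in\mathbb R^n$. Let $z=c\min\{n,\ln(1/\delta)\}$. For small $c$, the Gaussian tail gives $\Pr(g_1^2\ge z)\ge2\delta$. Independently, $\sum_{i>1}g_i^2\le8n$ with probability at least $7/8$.

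Thus $\Delta(P)\ge\epsilon z/9$ with probability greater than $\delta$, and the same holds for some fixed $u$. Since $n\epsilon\ge c(k\epsilon+\sqrt\epsilon)$, the theorem follows. ∎

## 4 MSG Error and the Choice of Rounding

The matrices in Theorem 1 were chosen by an adversary. MSG might avoid them, since it tends to give more weight to directions of higher variance. Our main result is that its own output attains the bound of Lemma 3.1.

**Theorem 2.** *Let $k\ge1$, $T\ge Ck$ and $\eta=\sqrt{k/T}$. Over all dimensions and admissible distributions,*

$$
\sup\ \mathbb E\,\Delta(\operatorname{top}_k(\bar M))=\Theta\left(\min\left\{1,\ \sqrt{\frac{k^3}{T}}+\Big(\frac kT\Big)^{1/4}\right\}\right).
$$

*If also $k\ge C$ and $T\le ck^3$, there is an admissible distribution with $\|x\|\le C$ for which the following holds with probability at least $1/6$: the projection $P=\operatorname{top}_k(\bar M)$ has $\Delta(P)\ge c$, and the leading unit eigenvector $e$ of $\Sigma$ has $\|Pe\|^2\le0.01$.*

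An *eigenvector rule* receives an eigendecomposition and returns the span of a random set of $k$ of the eigenvectors. When eigenvalues repeat, we judge it on the worst eigenbasis. The rule is *unbiased* if it includes $v_i$ with probability $\sigma_i$, as the Warmuth–Kuzmin procedure does. It is *monotone* if a strictly larger eigenvalue never has a smaller inclusion probability. Monotone rules include top-$k$ rounding and unbiased rules.

**Theorem 3.** *Let $k\ge C$, $T\ge Ck$, $0<\delta\le c$ and $\eta=\sqrt{k/T}$. For each class below there is an admissible distribution on which every rule in the class, applied to $\bar M$, has with probability at least $\delta$ both $\Delta(\bar M)\le16\eta$ and*

$$
\Delta(P)\ge
\begin{cases}
c\min\{1,\eta/\delta\}&\text{for unbiased rules},\\
c\min\{1,\eta/\delta,k\eta\}&\text{for monotone rules}.
\end{cases}
$$

The first bound matches Markov's inequality applied to (2.3). The loss is due to the rounding alone: on the same matrices, sign rounding has error $O(\eta\log(1/\delta))$ with probability $1-\delta$.

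The $\sqrt\eta$ term persists, up to a logarithm, for other step sizes and for the last iterate.

**Theorem 4.** *Let $k\ge1$, $0<\eta\le c$ and $T\ge C(k/\eta)\ln(1/\eta)$. There is an admissible distribution on which $\operatorname{top}_k(M_T)$ and $\operatorname{top}_k(\bar M)$ both have expected error at least $c\sqrt{\eta/\ln(1/\eta)}$.*

So, among constant steps $\eta\le c$, top-$k$ rounding can attain $O(\sqrt{k/T})$ only if $\eta=O((k/T)\log(T/k))$. Some exception for tiny steps is necessary. If no eigenvalue is ever clipped, then $\operatorname{top}_k(M_T)$ is just empirical PCA.

Section 5 proves the $k\eta$ term of Theorem 2, its bounded case, and Theorem 3. Section 6 proves the $\sqrt\eta$ term and Theorem 4.

## 5 Losing the Leading Component

In our first example, the leading component $e$ always arrives together with fresh orthogonal noise. The iterates capture a tilted copy of $e$, and the tilt keeps changing. Averaging turns these tilts into a loss of weight. Meanwhile, more than $k$ directions of far smaller variance never tilt, and they finish with larger weights.

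### 5.1 The distribution

Fix $\theta=10^{-6}$. We choose absolute constants in this order: $\gamma$ small, $L$ large, and then $a_0$ small and $k_0$ large. Assume that $k\ge k_0$ and $\eta=\sqrt{k/T}\le a\le a_0$, where $a$ is a parameter. Set

$$
b=La,\qquad j=\lfloor\gamma ak\rfloor,\qquad m=k+j,\qquad p=\frac1{4a^2T},\qquad q=\frac{\gamma^2\eta^2}{b^2}.
$$

Take an orthonormal basis $e,f_1,\dots,f_n,g_1,\dots,g_m$, with $n=\lceil2(T+1)^2+k/b\rceil$. A sample is one of the following:

- a *spike* $\sqrt{b/\eta}\,(e+z)$, with probability $q$, where $z$ is uniform on $\{\pm f_1,\dots,\pm f_n\}$;
- a *flat* sample $\sqrt{a/\eta}\,g_i$, with probability $p$ for each $i$;
- zero, with the remaining probability.

Here $mp\le1/2$, $q\le\gamma^2$ and $\mathbb E\|x\|^4=m/(4k)+4\gamma^2\le1$. The matrix $\Sigma$ is diagonal, with entries

$$
\lambda_e=\frac{\gamma^2\eta}{La},\qquad\lambda_g=\frac{\eta}{4ak},\qquad\lambda_f=\frac{\lambda_e}n .
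$$

Our choices ensure that $\lambda_e\ge2\lambda_g\ge4\lambda_f$. In particular, $\lambda_k=\lambda_g$.

Draw $z_1,\dots,z_{T+1}$ in advance, independently of the types of the samples. They are mutually orthogonal with probability at least $3/4$. Until Section 5.4 we condition on this event, and regard the $z_t$ as known at time zero. The types remain i.i.d., and (2.3) gives $\mathbb E\Delta(\bar M)\le2\eta$.

Every iterate has the $g_i$ as eigenvectors and preserves $A=\operatorname{span}(e,f_1,\dots,f_n)$. Since $M_t+\sum_{s\le t}D_s=M_0+\eta\sum_{s\le t}x_sx_s^\top$, every unit vector $y\in\operatorname{span}(f_1,\dots,f_n)$ satisfies

$$
y^\top\Big(M_t+\sum_{s\le t}D_s\Big)y\le\frac kd+b\le2b. \tag{5.1}
$$

By the Courant–Fischer theorem, the restrictions of $Y_t$ and $\bar M$ to $A$ each have at most one eigenvalue above $2b$.

### 5.2 The leading direction loses weight

**Lemma 5.1.** *With probability at least $1/2$, every unit vector $u$ with $u^\top e\ge1/2$ satisfies $u^\top\bar Mu<1-\theta b$.*

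*Proof.* Let $\ell=\lceil10^{-3}/(bq)\rceil$. Then $q\ell\ge32$ and $\ell\le2\cdot10^{-3}bT/(\gamma^2k)\le T/2$.

Call $s\in\{1,\dots,T-\ell\}$ *regular* if the window $(s,s+\ell]$ contains $N\in[q\ell/2,3q\ell/2]$ spikes and at most $8mp\ell$ flat samples. By Chebyshev's and Markov's inequalities, each $s$ is regular with probability at least $3/4$. Hence, with probability at least $1/2$, at least $T/4$ values of $s$ are regular.

Fix a regular window, and let sums over $t$ range over it. We have $bN\in[5\cdot10^{-4},2\cdot10^{-3}]$. By Lemma 2.1,

$$
\sum_tS_t\le\frac{2bN+8mp\ell a}{k}\le\frac{1+L/\gamma^2}{k}. \tag{5.2}
$$

Let $y$ be $N^{-1/2}$ times the sum of the $z_t$ over the spikes in the window. This is a unit vector, and

$$
y^\top(M_{s+\ell}-M_s)u=b\sqrt N\,e^\top u+b\,y^\top u-\sum_ty^\top D_tu .
$$

Split $D_t=\min(Y_t,S_t)+K_t$ as in Lemma 2.1. By Cauchy–Schwarz and (5.1), the first parts contribute at most $(2b\sum_tS_t)^{1/2}$ in absolute value.

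The matrix $K_t$ vanishes on $A$ except at spikes. At a spike its norm is at most $2b$, and its range is spanned by eigenvectors of $Y_t$ with eigenvalues above one. Thus $\|K_ty\|^2\le4b^2\,y^\top Y_ty\le8b^3$. Together these estimates give

$$
y^\top(M_{s+\ell}-M_s)u\ge\sqrt b\left(\frac{\sqrt{bN}}2-3bN-\sqrt b-\Big(2\sum_tS_t\Big)^{1/2}\right)\ge\frac{\sqrt b}{200}.
$$

For the last step, $\sqrt{bN}/2-3bN\ge0.009$ on the stated range. By (5.2) and the choice of $a_0$ and $k_0$, the other two terms total at most $0.004$.

Put $r_t=u^\top(I-M_t)u$. Since $0\preceq I-M_t\preceq I$, the left side above is at most $\sqrt{r_s}+\sqrt{r_{s+\ell}}$. Therefore $r_s+r_{s+\ell}\ge b/80000$. Summing over regular $s$ counts each time at most twice, so $\bar r\ge b/640000>\theta b$. ∎

### 5.3 The flat directions keep their weight

**Lemma 5.2.** *If $a\ge1/(\gamma k)$, then with probability at least $7/8$, at least $k+j/2$ of the $g_i$ satisfy $g_i^\top\bar Mg_i>1-\theta b$.*

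*Proof.* Here $j\ge\max\{1,\gamma ak/2\}$. For an iterate $M$, with restriction $M_A$ to $A$, define

$$
h_i=1-g_i^\top Mg_i,\qquad H=\sum_ih_i=j+\operatorname{tr}M_A,\qquad\Psi=2b\ln(H/j).
$$

The deficits $h_i$ grow only through shifts. We first show that a decrease of $\Psi$ pays for all but a small part of each shift.

The eigenvalues of $Y_A$ other than the largest are at most $2b$, and their sum is at least $\operatorname{tr}M_A-1\ge H-2j$. Since $S\le2b$, each such eigenvalue $y$ is lowered by at least $\min(y,S)\ge yS/(2b)$. Hence

$$
H'-H\le2b\,\mathbf 1_{\rm spike}-\frac S{2b}(H-2j).
$$

Concavity of the logarithm gives

$$
S+\Psi'-\Psi\le\zeta:=\frac{4b^2}{j}\mathbf 1_{\rm spike}+\frac{2jS}{H}.
$$

We always have $S\le2b/k$. So $0\le\zeta\le(8L^2/\gamma+4L)a/k\le a$.

When $g_i$ is drawn, the projection removes total mass $a$. At least $a-h_i$ comes from $g_i$, and at least $S$ comes from each of $k-1$ other eigenvectors. Thus $S\le2h_i/k$ at such a step, and $\mathbb E_\circ S\le2pH/k+2bq/k$. Using $b^2q=4\gamma^2ka^2p$, we obtain

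$$
\mathbb E_\circ\zeta\le\frac{4b^2q}j+\frac{4jp}k+\frac{4bq}k\le52\gamma ap. \tag{5.3}
$$

Now fix $i$ and let $W=h_i+\Psi$. We have $0\le W\le1+2La\ln(4/(\gamma a))\le2$. Let $\mathbf 1_i$ indicate that $g_i$ is drawn. Since $h_i'\le h_i-\min(a,h_i)\mathbf 1_i+S$,

$$
0\le W'\le W+\xi,\qquad\xi=\zeta-\min(a,h_i)\mathbf 1_i .
$$

Here $|\xi|\le a$ and $\mathbb E_\circ\xi^2\le2a^2p$. Also $W\min(a,h_i)\ge ah_i-a^2$. By (5.3),

$$
\mathbb E_\circ[2W\xi+\xi^2]\le104\gamma apW-2aph_i+4a^2p .
$$

Sum $W'^2-W^2\le2W\xi+\xi^2$ over the steps leaving $M_1,\dots,M_T$. Since $a^2pT=1/4$ and $104\gamma\le1$,

$$
\bar h_i\le20a+4aX_i+104\gamma\bar\Psi, \tag{5.4}
$$

where $X_i$ is the sum of the martingale differences $2W\xi+\xi^2-\mathbb E_\circ[2W\xi+\xi^2]$. Their orthogonality and the bound $2W+a\le5$ give

$$
\mathbb EX_i^2\le\tfrac52\,\mathbb E(2\bar W+a).
$$

To bound $\mathbb E\bar W$, use (2.2): the total weight of the $f_l$ in $\bar M$ has expectation at most $2\eta/(\lambda_g/2)=16ak$. Hence $\mathbb E\bar H\le j+1+16ak\le17ak$. Put $\Lambda=\ln(34/\gamma)$. Symmetry and Jensen's inequality give

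$$
\mathbb E\bar h_i\le17a,\qquad\mathbb E\bar\Psi\le2b\Lambda,\qquad\mathbb EX_i^2\le100L\Lambda a .
$$

By Chebyshev's inequality, the expected number of $i$ with $X_i>114\sqrt{L\Lambda/\gamma}$ is at most $j/32$. So, with probability at least $7/8$, there are at most $j/2$ such indices and also $\bar\Psi\le32b\Lambda$. For every other index, (5.4) gives

$$
\frac{\bar h_i}{b}\le\frac{20}L+456\sqrt{\frac\Lambda{\gamma L}}+3328\,\gamma\Lambda .
$$

Choosing first $\gamma$ and then $L$ makes this less than $\theta$. ∎

### 5.4 Consequences for rounding

Under our conditioning, $\Delta(\bar M)\le16\eta$ with probability at least $7/8$. Intersect this event with that of Lemma 5.1, and with that of Lemma 5.2 when it applies. After removing the conditioning, the intersection has probability at least $\frac34\cdot\frac14>\frac16$. We work on this event.

By (2.2), $1-e^\top\bar Me\le32\eta/\lambda_e=32b/\gamma^2$. Let $u$ be the top unit eigenvector of $\bar M_A$. The other eigenvalues of $\bar M_A$ are at most $2b$, so

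$$
(u^\top e)^2\ge1-32b/\gamma^2-2b\ge0.99 .
$$

Any rank-$k$ projection with $Pu=0$ therefore satisfies

$$
\|Pe\|^2\le0.01,\qquad\Delta(P)\ge\frac{\lambda_e}3=\frac{\gamma^2\eta}{3La}. \tag{5.5}
$$

By Lemma 5.1, the eigenvalue of $u$ is below $1-\theta La$. If $a\ge1/(\gamma k)$, Lemma 5.2 supplies at least $k(1+\gamma a/4)$ strictly larger eigenvalues.

*Proof of Theorem 2, first part.* The upper bound follows from Lemma 3.1, (2.3) and Jensen's inequality.

For $k\ge k_0$, take $a=\max\{\eta,1/(\gamma k)\}$. Then $\operatorname{top}_k(\bar M)$ omits $u$, and (5.5) gives expected error at least $c\min\{1,k\eta\}$. If $T\le\gamma^2k^3$, then $a=\eta$ and $\|x\|^2\le2L$, which proves the bounded case.

For $k<k_0$ we have $k\eta=O(\sqrt\eta)$. It thus remains to prove the lower bound $c\sqrt\eta$ for all $k$, which we do in Section 6. ∎

*Proof of Theorem 3.* Use an eigenbasis containing $u$. An unbiased rule omits $u$ with probability at least $\theta La$, so take $a=\max\{\eta,6\delta/(\theta L)\}$.

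Inclusion probabilities sum to $k$. A monotone rule therefore includes $u$ with probability at most $(1+\gamma a/4)^{-1}\le1-\gamma a/8$. For these rules take $a=\max\{\eta,1/(\gamma k),48\delta/\gamma\}$.

In both cases $a\le a_0$, and (5.5) holds on our event with overall probability at least $\delta$. ∎

## 6 Promoting Rare Directions

In our second example, many equally good directions share the available trace, so each receives little weight. A worse direction can overtake them by arriving in rare, large samples. The difficulty is that the good directions fluctuate too, and no eigengap restrains them.

### 6.1 The distribution

Let $m$ be an integer, and put $\rho=k/m$ and $b=\eta/\rho$. We will choose $m$ so that $b$ and $\rho/b=\rho^2/\eta$ are below sufficiently small absolute constants. In particular, $\eta\le\rho\le b$.

Work in dimension $m+k$. For each of $m$ *good* coordinates, draw $e_i$ with probability $p=1/(2m)$. For each of $k$ *decoy* coordinates, draw $e_i/\sqrt\rho$ with probability $q=p\rho/2$. Otherwise draw zero.

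Then $\mathbb E\|x\|^4=3/4$. Good coordinates have variance $p$ and decoys have variance $p/2$. The iterates are diagonal, and we now write $\sigma_i$ for the weight of coordinate $i$.

We use the following drift estimate, in the style of Hajek (1982).

**Lemma 6.1.** *Let $U_t$ and $\xi_t$ be adapted processes with $U_0=0$ and $0\le U_{t+1}\le(U_t+\xi_{t+1})_+$. Suppose that $|\xi_t|\le r$, $\mathbb E_\circ\xi_t\le-\mu<0$ and $\mathbb E_\circ\xi_t^2\le\mu r$. Put $\phi(u)=e^{u/(2r)}-1-u/(2r)$. Then, for all $t$ and $z>0$,*

$$
\mathbb E\phi(U_t)\le1,\qquad\mathbb EU_t^2\le8r^2,\qquad\Pr(\bar U\ge r+z)\le\frac{33r^3}{\mu Tz^2}.
$$

*Proof.* See Appendix A. ∎

### 6.2 The good weights stay small

We compare each weight with

$$
G(\sigma)=\frac1{m^2}\sum_{i,l\text{ good}}\max(\sigma_i,\sigma_l)\le2\rho .
$$

When many weights are crowded into a short interval, new samples raise $G$ faster on average than they raise any one weight. To quantify this, let $y$ be the diagonal of $Y$, and put $\Gamma=G(\min(y,1))-G(\sigma)$.

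**Lemma 6.2.** *We have $0\le\Gamma\le\eta$, $\mathbb E_\circ\Gamma^2\le p\eta^2$ and $\mathbb E_\circ\Gamma\ge p\eta+p\eta^2/(24\rho)$.*

*Proof.* The first two claims follow from $0\le\Gamma\le2\eta/m$, since $m\ge8$.

For $i\ne l$, the increases of $\max(\sigma_i,\sigma_l)$ caused by drawing $i$ and by drawing $l$ add up to $\eta+(\eta-|\sigma_i-\sigma_l|)_+$. Hence

$$
\mathbb E_\circ[G(y)-G(\sigma)]=p\eta+\frac p{m^2}\Big(\sum_{i,l\text{ good}}(\eta-|\sigma_i-\sigma_l|)_+-m\eta\Big).
$$

The double sum equals $\int N(v)^2\,dv$, where $N(v)$ counts the good $i$ with $v\in[\sigma_i,\sigma_i+\eta]$. At least $m/2$ of these intervals lie in $[0,3\rho]$. By Cauchy–Schwarz, the integral is at least $m^2\eta^2/(12\rho)$.

Truncation at one matters only when a coordinate of weight above $1/2$ is drawn. There are at most $2k$ of these, so it costs at most $4p\eta\rho$ in expectation. Since $1/m\le\rho$,

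$$
\mathbb E_\circ\Gamma\ge p\eta\Big(1+\frac\eta{12\rho}-5\rho\Big).
$$

This suffices when $\rho^2\le\eta/120$. ∎

For any coordinate let $U_i=(\sigma_i-G(\sigma))_+$, which is initially zero. We have $\sigma'\ge\min(y,1)-S$ coordinatewise, so $G(\sigma')\ge G(\sigma)+\Gamma-S$. Also, either $\sigma_i'=0$ or $\sigma_i'\le y_i-S$. The shift cancels, leaving

$$
U_i'\le(U_i+\xi_i)_+,\qquad\xi_i=y_i-\sigma_i-\Gamma .
$$

By Lemma 6.2 and the identity $qb=p\eta/2$, Lemma 6.1 applies with the following parameters.

| Coordinate | Bound on $\mathbb E_\circ\xi_i^2$ | $\mu$ | $r$ |
|---|---|---|---|
| good | $2p\eta^2$ | $p\eta^2/(24\rho)=\eta^2/(48k)$ | $48\rho$ |
| decoy | $qb^2+p\eta^2$ | $p\eta/2$ | $3b$ |

Since $\sigma_i\le2\rho+U_i$, it follows that at every time

$$
\mathbb E\|M_t\|_F^2\le Ck(\rho+b^2). \tag{6.1}
$$

### 6.3 The decoys overtake them

Put $\beta=2^{-12}$. Call a coordinate *heavy* in a diagonal matrix if its weight is at least $\beta b$.

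**Lemma 6.3.** *If $T\ge k/(8\rho^2)$, then each decoy is heavy in $M_T$ with probability at least $2\beta$. The same holds for $\bar M$.*

*Proof.* Let $\ell=\lfloor1/(64q)\rfloor$, so that $1/128\le q\ell\le1/64$ and $\ell\le T/2$. Fix a decoy and a time $t\ge\ell$. Let $E$ be the event that the decoy is drawn during $(t-\ell,t]$, so $\Pr(E)\ge q\ell/2$.

On $E$, let $\nu$ be the first such step, and put $R=\sum_{s=\nu}^tS_s$. The decoy's weight at time $t$ is at least $b-R$. By Lemma 2.1,

$$
2kR\le\|Y_\nu\|_F^2+\sum_{s=\nu+1}^t\big(\|Y_s\|_F^2-\|M_{s-1}\|_F^2\big).
$$

Each summand has conditional mean at most $2\eta kp+\eta^2\le4\eta kp$. Moreover, $\|Y_\nu\|_F^2\le2\|M_{\nu-1}\|_F^2+2b^2$, and independence gives

$$
\mathbb E\big[\mathbf 1_{\nu=s}\|M_{s-1}\|_F^2\big]\le q\,\mathbb E\|M_{s-1}\|_F^2 .
$$

Using (6.1) and $2\eta p\ell=4bq\ell\le b/16$, we get

$$
\mathbb E[\mathbf 1_ER]\le q\ell\big(C(\rho+b^2)+b/16\big)\le q\ell\,b/8 .
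$$

By Markov's inequality, the weight at time $t$ is at least $b/2$ with probability at least $q\ell/2-q\ell/4\ge2^{-9}$. This covers $M_T$.

The fraction of times at which the weight is at least $b/2$ has mean at least $2^{-10}$. It is therefore at least $2^{-11}$ with probability at least $2^{-11}$, which covers $\bar M$. ∎

*Proof of Theorem 4 and of the rest of Theorem 2.* Let $\hat M$ be $M_T$ or $\bar M$, and let $P=\operatorname{top}_k(\hat M)$. Let $N_{\rm d}$ and $N_{\rm g}$ count its heavy decoys and heavy good coordinates.

The range of $P$ either contains the span of the heavy coordinates or is contained in it. In both cases the total weight of $P$ on the decoys is at least $N_{\rm d}-N_{\rm g}$. Suppose that $T\ge k/(8\rho^2)$ and that

$$
\Pr(\text{a given good coordinate is heavy})\le\beta\rho. \tag{6.2}
$$

Then Lemma 6.3 gives

$$
\mathbb E\Delta(P)\ge\frac p2\,(2\beta k-\beta k)=\frac{\beta\rho}4 .
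$$

It remains to choose $\rho$. Requiring $m$ to be an integer costs at most a factor of two.

A heavy good coordinate has $\hat U_i\ge\beta b-2\rho\ge\beta b/2$, where $\hat U_i$ is the last or averaged value of $U_i$. Lemma 6.1 and convexity give $\mathbb E\phi(\hat U_i)\le1$. So the probability in (6.2) is at most

$$
\frac1{\phi(\beta b/2)}\le2\exp\Big(-\frac{\beta\eta}{192\rho^2}\Big).
$$

Take $\rho^2$ to be a small constant times $\eta/\ln(1/\eta)$. This bound is then at most $2\eta^2\le\beta\rho$. The conditions on $b$ and $T$ follow from the hypotheses of Theorem 4, which is now proved.

For Theorem 2 we have $\hat M=\bar M$ and $\eta^2T=k$, so $\mu T=1/48$ for good coordinates. Apply the last inequality of Lemma 6.1 with $z=\beta b/4\ge r$. It bounds the probability in (6.2) by

$$
C\rho^3/b^2=C\rho\,(\rho^2/\eta)^2 .
$$

We may therefore take $\rho^2$ to be a small constant times $\eta$. For sufficiently large $T/k$, the value $b$ is small and $T=k/\eta^2\ge k/(8\rho^2)$. The expected error is at least $c\sqrt\eta$. ∎

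## 7 Conclusions

The guarantee of MSG depends on how its output is rounded. At the prescribed step size, top-$k$ rounding raises the worst-case sample complexity from $O(k/\epsilon^2)$ to $\Theta(k^3/\epsilon^2+k/\epsilon^4)$. Unbiased eigenvector sampling keeps the expected error but, for large $k$, can lose a factor of order $1/\delta$ at confidence $1-\delta$. Sign rounding keeps the expected error and loses only a logarithmic factor.

Two questions remain open: the exact rate of top-$k$ rounding for uniformly bounded data when $T\gg k^3$, and the analogue of Theorem 1 for $\epsilon>1/(k+1)$.

## A Proof of Lemma 6.1

Let $\alpha=1/(2r)$. The function $\phi$ is nonnegative on $\mathbb R$, vanishes at zero and increases on $[0,\infty)$. Hence $\phi(U')\le\phi(U+\xi)$. Taylor's theorem gives

$$
\begin{aligned}
\mathbb E_\circ\phi(U')&\le\phi(U)-\mu\alpha(e^{\alpha U}-1)+\tfrac{\sqrt e}{2}\,\alpha^2\mu r\,e^{\alpha U}\\
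&\le\phi(U)-\mu\alpha\big(\tfrac12e^{\alpha U}-1\big)\\
&\le\big(1-\tfrac{\mu\alpha}2\big)\phi(U)+\tfrac{\mu\alpha}2 .
\end{aligned}
$$

Since $\mu\le r$, induction gives $\mathbb E\phi(U_t)\le1$. The second claim follows from $\phi(u)\ge u^2/(8r^2)$ for $u\ge0$.

For the third claim, sum $U'^2-U^2\le2U\xi+\xi^2$ over the steps leaving times $0,\dots,T$. This gives

$$
2\mu T\bar U\le\mu r(T+1)+X,
$$

where $X$ is the sum of the martingale differences of $2U\xi+\xi^2$. We have

$$
\mathbb EX^2\le\mu r\sum_{t=0}^T\mathbb E(2U_t+r)^2\le132\,T\mu r^3 .
$$

Since $\bar U\le r+X/(2\mu T)$, Chebyshev's inequality completes the proof. ∎
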